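# Softmax Collaboration Need Not Settle: Universal Dynamics and Intractable Equilibria in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for personalized federated learning (PFL) rebuild the collaboration graph in every round from model similarity. This feedback is usually expected to end in consensus or in fixed clusters. We show that it need not end at all, and that its equilibria can be intractable to find. We work with Gaussian softmax weights, isotropic quadratic losses that differ only in their minimizers, and noiseless local training that contracts by a factor $\lambda$. For every $\lambda\in(0,1)$, a designed population follows any prescribed inward-pointing vector field on a cube, approximately and after rescaling, in every round. For $\lambda\le 1/2$ and similarities computed from uploaded models, four clients can fail to converge from almost every initial state. In the same setting, for rational $\lambda$, finding an $\epsilon$-equilibrium is PPAD-complete for a small constant $\epsilon(\lambda)$, with ten-dimensional models and comparable dataset sizes. The cause is row normalization. If the same similarities of uploaded models are normalized to be reversible for the data proportions $q$, the iteration always converges. Started at the local optima, it reaches an $\epsilon$-equilibrium in $O(\log N/(q_{\min}\epsilon^2))$ rounds for $N$ clients and fixed $\lambda$.

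## 1. Introduction

Federated learning trains models across clients who keep their data local (McMahan et al., 2017). When the clients differ, PFL gives each one its own model and uses a collaboration graph to decide whose models are averaged. A widespread design derives this graph from the models themselves, so that similar clients receive larger weights (Huang et al., 2021; Ye et al., 2023).

The long-run behavior of this loop is not well understood. Yin et al. (2026) describe two outcomes: collapse to one model and collapse to several clusters. Their clustering theorem assumes that the partition of the clients eventually freezes. Their algorithm, pFedCCG, makes two changes at once. It removes the feedback, and it requires the collaboration matrix to be reversible for the data proportions. This leaves two questions. Does similarity feedback always settle? If not, which ingredient is responsible?

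In this paper, we show that even with identical quadratic curvature and a symmetric similarity, the loop can imitate an arbitrary flow. Moreover, the difficulty does not lie in one particular iteration. Unless PPAD is solvable in polynomial time, no schedule, warm start or other efficient procedure can always find models consistent with the weights they induce. Prescribing the stationary distribution removes this difficulty while keeping the feedback. Our contributions are as follows, with $\lambda$ the contraction factor of local training.

- **Non-convergence.** For $\lambda\le1/2$ and softmax weights computed from uploads, we construct four clients whose only equilibrium is unstable (Theorem 3.1).

- **Universality.** For every $\lambda\in(0,1)$, softmax feedback approximately realizes every continuous inward-pointing vector field on a cube (Theorem 3.2). A client with a very small dataset can switch collaborators forever. From suitable initial states, universality extends to hard thresholding and other compactly supported similarities.

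- **Intractability.** For rational $\lambda\le1/2$ and softmax weights computed from uploads, finding an approximate equilibrium is PPAD-complete at constant accuracy and in constant dimension (Theorem 3.5).

- **The role of controlled geometry.** When the similarities of the uploads are normalized reversibly, the rounds decrease a single energy and reach an approximate equilibrium after polynomially many steps (Theorem 4.1).

## 2. Related work

### 2.1. Collaborative PFL

FedAMP (Huang et al., 2021) derives symmetric weights from a pairwise penalty and has convergence guarantees. Its heuristic variant normalizes each row by a softmax, and pFedGraph (Ye et al., 2023) also computes each row separately. Yin et al. (2026) bound disagreement under assumptions on the sequence of collaboration matrices. Our results concern whether that sequence stabilizes in the first place.

For self-attention, Sander et al. (2022) showed that Sinkhorn normalization gives a Wasserstein gradient flow while softmax normalization does not. This is the closest precedent for our separation. The failure of one gradient structure does not by itself imply non-convergence or hardness.

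### 2.2. Similarity-driven dynamics

Our update is the Friedkin–Johnsen (1990) model with state-dependent weights. Related equilibrium problems appear in Bhawalkar et al. (2013). The bounded-confidence model of Hegselmann and Krause (2002) converges when all agents share one Euclidean radius, even if some agents never move (Chazelle & Wang, 2017). Recent non-convergent examples use unequal radii (Etesami & Touri, 2026; Hegarty et al., 2026), or stubborn agents and a non-Euclidean norm (Proskurnikov & Zabarianska, 2026). Chazelle (2015) obtained Turing completeness for influence systems whose communication rule can be programmed. Here the rule is fixed, Euclidean and common to all clients. Only the population is designed.

Our proofs use several established ideas. Weakly coupled systems near a fold or a cusp reduce to quadratic or cubic networks (Hoppensteadt & Izhikevich, 1997). Fast auxiliary variables can realize prescribed vector fields (Vakulenko, 2000). Pure-Circuit (Deligkas et al., 2022) provides PPAD-hardness at constant accuracy. The new step is to show that two ordinary clients form such a critical unit, and that row normalization lets two units influence each other in one direction only.

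## 3. Theoretical analysis

We first show that softmax feedback can fail to converge. We then show that it can follow arbitrary flows, and finally that its equilibria are hard to compute.

### 3.1. Problem Setup and Notation

There are $N$ clients. Client $i$ has dataset size $n_i>0$, data proportion $q_i=n_i/\sum_j n_j$, and loss $L_i(\theta)=\frac12|\theta-a_i|^2$ on $\mathbb R^d$. Only ratios of sizes matter, and we allow real values. Local training, by gradient steps of size less than one or by a proximal step, acts as
$$\theta\mapsto\lambda\theta+\eta a_i,\qquad \lambda\in(0,1),\quad \eta\triangleq1-\lambda .$$

For a state $x=(x_1,\dots,x_N)$, the softmax collaboration matrix is
$$W_{ij}(x)=\frac{n_j e^{-|x_i-x_j|^2/2}}{D_i(x)},\qquad D_i(x)=\sum_{l}n_l e^{-|x_i-x_l|^2/2}. \tag{1}$$
Any other temperature is obtained by rescaling the models. Similarities can be measured after or before local training, which gives two updates $x^{t+1}=F(x^t)$:
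$$F_i(x)=\lambda\sum_jW_{ij}(x)\,x_j+\eta a_i, \tag{U}$$
$$F_i(x)=\sum_jW_{ij}(x)\,(\lambda x_j+\eta a_j). \tag{D}$$
In the *upload rule* (U), the state consists of the uploaded models, from which the server computes the weights. In the *delayed rule* (D), the weights come from the models at the start of the round, as in equations (1) and (6) of Yin et al. (2026).

We write $\|x\|=\max_i|x_i|$ and $W^t=W(x^t)$. A state is an *$\epsilon$-equilibrium* if $\|F(x)-x\|\le\epsilon$. Exact equilibria exist by Brouwer's theorem. For frozen weights both updates are contractions, so $W^t$ converges if and only if $x^t$ does.

### 3.2. Does similarity feedback settle?

All interactions in (1) are attractive and all losses are strongly convex. Nevertheless, there may be no stable state.

**Theorem 3.1** (Four clients that do not converge). *Let $0<\lambda\le1/2$. There are four clients in $\mathbb R^3$ for which rule (U) has exactly one equilibrium, and for Lebesgue-almost every initial state neither $x^t$ nor $W^t$ converges. The same holds for the damped update $x\mapsto x+\vartheta(F(x)-x)$, for each $\vartheta\in(0,1]$.*

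The proof is in Appendix B. To see why oscillation is possible, note that rule (U) satisfies
$$F_i(x)-x_i=\nabla_{x_i}\big[\lambda\log D_i(x)-\eta L_i(x_i)\big].$$
Each client therefore ascends its own payoff. Differentiating the logarithm divides each symmetric interaction by a degree that depends on the client and on the state. The payoffs then need not have a common potential.

### 3.3. Similarity-induced universality

Oscillation is only one of the possible behaviors. Call a continuous field $X:[-1,1]^m\to\mathbb R^m$ *inward* if $\zeta_lX_l(\zeta)<0$ whenever $|\zeta_l|=1$.

**Theorem 3.2** (Universality). *Fix $\lambda\in(0,1)$ and either rule. For every inward field $X$ and every $\delta>0$, there exist a population, a step $\tau\in(0,\delta)$, a compact set of states $\mathcal U$ with nonempty interior, and an affine map $P$ with $P(\mathcal U)=[-1,1]^m$, such that $F(\mathcal U)\subset\operatorname{int}\mathcal U$ and, for every $x^0\in\mathcal U$, the readout $\zeta^t=Px^t$ satisfies*
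$$\|\zeta^{t+1}-\zeta^t-\tau X(\zeta^t)\|<\tau\delta\qquad\text{for all }t\ge0. \tag{2}$$
*The ratio of dataset sizes is bounded in terms of $\lambda$ alone. The conclusions survive all sufficiently small perturbations of $F$ on $\mathcal U$, including perturbations that vary with the round.*

The proof is in Appendix C. Inequality (2) says that the rounds carry out Euler's method for $\dot\zeta=X(\zeta)$, with an arbitrarily small error in the field. The field may have limit cycles or a strange attractor. The simulated motion is slow and has small amplitude in parameter space, but its effect on the graph can be large.

**Corollary 3.3** (Perpetual switching). *For every $\lambda\in(0,1)$ and rule (U), there are a population, distinct clients $0,j,j'$ and an open set of initial states from which $W^t_{0j}>0.99$ infinitely often and $W^t_{0j'}>0.99$ infinitely often. Client $0$ has a much smaller dataset than the others.*

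The phenomenon is also not specific to the Gaussian kernel.

**Corollary 3.4** (Compactly supported similarities). *Let $\varphi:[0,\infty)\to[0,\infty)$ be non-increasing, positive on $[0,1)$ and zero on $(1,\infty)$. Replace (1) by row-normalized weights $W_{ij}\propto\varphi(|x_i-x_j|^2)$, with equal dataset sizes. For every $\lambda\in(0,1)$, either rule, every inward $X$ and every $\delta>0$, there are a population, an affine readout and a step $\tau\in(0,\delta)$ such that each point of the cube is the readout of an initial state whose trajectory satisfies (2).*

For $\varphi=\mathbf 1_{[0,1]}$ and rule (U), this is the Hegselmann–Krause model with one common Euclidean radius and a common pull toward private opinions. Its communication graph is undirected in every round.

### 3.4. Normalization-induced intractability

One could hope to reach an equilibrium by a better algorithm than plain iteration. Our main result rules this out in the worst case, even for a server that knows every loss.

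**Theorem 3.5** (PPAD-completeness). *For every rational $\lambda\in(0,1/2]$ there are constants $\epsilon>0$ and $\bar M$ such that the following problem is PPAD-complete: given rational optima $a_1,\dots,a_N\in\mathbb R^{10}$ and rational sizes $n_i\in[1,\bar M]$, find an $\epsilon$-equilibrium of rule (U).*

The proof is in Appendix D. The problem is thus as hard as computing a Nash equilibrium, although $\epsilon$ does not depend on $N$. Hardness holds for arbitrarily small fixed $\lambda$, so stronger local training does not remove it.

## 4. Methodology

We now keep the similarities, the feedback and the local training of rule (U), and change only the normalization.

### 4.1. Objective-aligned feedback

Following Yin et al. (2026), we restrict the collaboration matrix to
$$\mathcal W(q)=\{W\ge0:\ W\mathbf 1=\mathbf 1,\ q_iW_{ij}=q_jW_{ji}\}.$$
For a continuous, strictly convex regularizer $\Omega$, we set
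$$W^\Omega(x)=\arg\min_{W\in\mathcal W(q)}\Big\{\frac14\sum_{i,j}q_iW_{ij}|x_i-x_j|^2+\Omega(W)\Big\}. \tag{3}$$
Two choices are of interest.

- **Entropic.** $\Omega=\frac12\sum q_iW_{ij}\log(W_{ij}/q_j)$ gives Sinkhorn normalization of the Gaussian similarities. Dropping the reversibility constraint from (3) gives exactly (1).

- **Quadratic.** $\Omega=\frac1{8\alpha}\sum q_iW_{ij}^2$ gives the Euclidean projection of pFedCCG at a fixed strength $\alpha$, with its static template replaced by $\Psi_{ij}=-|x_i-x_j|^2$.

### 4.2. Convergence under controlled geometry

Let each $L_i$ be $\mu$-strongly convex, and let local training be a proximal step:
$$x_i^{t+1}=\arg\min_y\Big\{\gamma L_i(y)+\tfrac12\big|y-(W^\Omega(x^t)x^t)_i\big|^2\Big\}. \tag{4}$$
For the losses of Section 3.1 and $\gamma=\eta/\lambda$, this is rule (U) with $W^\Omega$ in place of $W$. Write $\|x\|_q^2=\sum_iq_i|x_i|^2$.

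**Theorem 4.1** (Reversible feedback settles). *If (4) starts at the local optima, then*
$$\sum_{t\ge0}\|x^{t+1}-x^t\|_q^2\le\frac{2(\Omega(I)-\min\Omega)}{\gamma\mu}. \tag{5}$$
*In particular, for the losses of Section 3.1 and the entropic choice, some round $t\le\lambda\log N/(\eta q_{\min}\epsilon^2)$ is an $\epsilon$-equilibrium of (4). For those losses and either choice above, $x^t$ and $W^\Omega(x^t)$ converge from every initial state.*

The proof, in Appendix E, is a standard descent argument. Its purpose is the comparison with Theorem 3.5. On the same class of inputs, row normalization gives a PPAD-complete problem, while reversible normalization needs $O(N\log N/\epsilon^2)$ rounds, each solving one convex program.

## 5. Conclusions

Consensus and fixed clusters do not exhaust the outcomes of similarity-driven collaboration. Row-normalized feedback can follow arbitrary inward flows, and under the upload rule its equilibria can be intractable. These results give a reason to prescribe the stationary distribution: doing so reversibly makes all clients descend one objective.

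**Limitations.** The negative results are worst-case statements about tuned populations, and we report no experiments. The constant $\epsilon$ in Theorem 3.5 is small and is not computed. Theorems 3.1 and 3.5 cover rule (U), Gaussian similarities and $\lambda\le1/2$. Under rule (D), consensus at $\sum_iq_ia_i$ is always an equilibrium, so Theorem 3.5 has no direct analogue. Theorem 4.1 guarantees convergence but says nothing about the personalization quality of the limit.

## A. Auxiliary lemmas

### A.1. Critical pairs

Consider two clients alone, with sizes $n_1=1$ and $n_2=M>1$. At distance $t>0$, put
$$\kappa=e^{-t^2/2},\qquad \alpha=W_{12}=\frac{M\kappa}{1+M\kappa},\qquad \beta=W_{21}=\frac{\kappa}{M+\kappa},\qquad h=1-\alpha-\beta .$$
Then $\beta<\alpha$ and $0<h<1$.

Place the clients at $x_i^*=p_ie$, where $e$ is a unit vector and $p_2-p_1=s>0$. Choose optima on the same line so that $x^*$ is an equilibrium. Under (D) this is possible because $\det W=h\neq0$. Write $a_2-a_1=\Delta e$. The separation $z=x_2-x_1$ evolves by itself:
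$$z^+=\lambda h(|z|)z+\eta\Delta e\ \ \text{under (U)},\qquad z^+=h(|z|)(\lambda z+\eta\Delta e)\ \ \text{under (D)}. \tag{6}$$
Define $G$ by $z^+=G(t)e$ for $z=te$. The pair is *critical of order $k$* if, for some $g>0$,
$$G(s+\xi)=s+\xi-g\xi^k+O(|\xi|^{k+1}).$$

**Lemma A.1** (Critical pairs exist).

*(a) For every $\lambda\in(0,1)$ and either rule, there is a critical pair of order 2.*

*(b) For $\lambda\le1/2$ and rule (U), there is a critical pair of order 3 with $\partial_MG'(s)\ne0$. On bounded sets it satisfies $\|x-x^*\|^3\le C\|F(x)-x\|$.*

*In both cases $(1-\alpha)s^2>1$.*

*Proof.* Put $S=t^2$. For $\gamma\in\{\alpha,\beta\}$ put
$$V_\gamma=\gamma(1-\gamma),\qquad T_\gamma=1-2\gamma,\qquad f_\gamma=V_\gamma S-\gamma.$$
Sums below run over these two values of $\gamma$. Since $\gamma'=-tV_\gamma$, we have $h'=t\sum V_\gamma$ and $h''=\sum V_\gamma(1-T_\gamma S)$. Under (U),
$$G'=\lambda\Big(h+S\sum V_\gamma\Big)=\lambda(1+f_\alpha+f_\beta),\qquad G''=\lambda t\sum V_\gamma(3-T_\gamma S). \tag{7}$$
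Under (D) we have $\lambda s+\eta\Delta=s/h$, so at $t=s$,
$$G'=\lambda h+(S/h)\sum V_\gamma,\qquad G''=2\lambda h'+(s/h)h''.$$

(a) Fix a large $s$ and increase $M$ from 1 until $\alpha=1/4$. Under both rules, $G'(s)$ is close to $\lambda<1$ at the start and exceeds 1 at the end. So some $M>1$ gives $G'(s)=1$. There $T_\gamma\ge1/2$, and we may assume $S>6$. Hence $h''<0$ and $2h'+sh''<0$, which gives $G''(s)<0$ under both rules. Also $(1-\alpha)S>1$.

(b) By (7), $G'$ does not depend on the optima. It vanishes at $t=0$ and tends to $\lambda$ from above as $t\to\infty$, locally uniformly in $M$. So $\max_tG'$ is attained and is continuous in $M$.

We have $\alpha\le M\kappa$, $\beta\le\kappa/M$ and $\kappa(S-1)\le2e^{-3/2}<0.45$. Therefore $f_\alpha<0.45M$ and $f_\beta<0.45/M$. For $1\le M\le3/2$ this gives $\max G'<2\lambda\le1$. As $M\to\infty$, evaluating at $\alpha=1/2$ shows that $\max G'\to\infty$. Choose $M>3/2$ with $\max G'=1$, and let $s$ be a maximizer.

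At $t=s$ we have $G''=0$, that is,
$$Z\triangleq V_\alpha(3-T_\alpha S)=V_\beta(T_\beta S-3).$$
Since $T_\alpha<T_\beta$, we get $Z>0$ and $S>3$. From $f_\alpha+f_\beta=1/\lambda-1\ge1$ we get $f_\alpha>0$, which is $(1-\alpha)S>1$. We also get
$$V_\alpha S=f_\alpha+\alpha\ge1-\beta(S-2).$$
The function $(S-2)(S+1)e^{-S/2}$ is largest at $S=5$, so $\beta(S-2)(S+1)\le12e^{-5/2}<1$. Combining these two bounds,
$$V_\alpha>\beta(S-2)\ge Z+V_\beta. \tag{8}$$

Since $M\partial_M\alpha=V_\alpha$ and $M\partial_M\beta=-V_\beta$,
$$M\,\partial_MG'(s)=\lambda\big[V_\alpha(T_\alpha S-1)-V_\beta(T_\beta S-1)\big]=2\lambda(V_\alpha-V_\beta-Z)>0 .$$
The derivative in $S$ of $\sum V_\gamma(3-T_\gamma S)$ equals $(\alpha-\beta)Z-\sum V_\gamma(V_\gamma S+T_\gamma)$. By (8), $Z<V_\alpha$. Hence $T_\alpha>0$ and $(\alpha-\beta)Z<\alpha V_\alpha<V_\alpha^2S$. The derivative is thus negative, so $G'''(s)<0$.

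Finally, $G$ is analytic on $\mathbb R$ with $G'\le1$. So $G(t)-t$ is strictly decreasing, and $|G(t)-t|\ge c|t-s|^3$ on bounded sets. Let $\varrho=\|F(x)-x\|$. By (6), the part of $z$ orthogonal to $e$ is $O(\varrho)$, and then $|z-se|=O(\varrho^{1/3})$. The identity $F_1(x)=\lambda(x_1+\alpha z)+\eta a_1$ gives the same bound for $|x_1-x_1^*|$. $\square$

**Slow and fast coordinates.** Let $J$ be the Jacobian of a critical pair at $x^*$. A displacement $\psi=(\psi_1,\psi_2)$ with $\langle e,\psi_2-\psi_1\rangle=0$ leaves the weights unchanged to first order. So $J\psi=\lambda W\psi$, which is a displacement of the same kind. Since $G'(s)=1$, the remaining eigenvalue is 1. It has an eigenvector $(r_1e,r_2e)$ with $r_2-r_1=1$. Write
$$x_i=x_i^*+\xi r_ie+\psi_i,\qquad\langle e,\psi_2-\psi_1\rangle=0 . \tag{9}$$
Since $|z|=s+\xi+O(\|\psi\|^2)$, one round gives
$$\xi^+=\xi-g\xi^k+O(|\xi|^{k+1}+\|\psi\|^2),\qquad \psi^+=\lambda W\psi+O(\xi^2+\|\psi\|^2). \tag{10}$$

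Under (U), the eigenvector equation gives
$$r_1=-\lambda f_\alpha/\eta<0,\qquad r_2=\lambda f_\beta/\eta>0. \tag{11}$$
Under (D), it reads $r=\lambda Wr+(s^2/h)(-V_\alpha,V_\beta)^\top$. Multiplying by the left eigenvector $(\beta,\alpha)$ of $W$ gives
$$\eta(\beta r_1+\alpha r_2)=(s^2/h)\,\alpha\beta(\alpha-\beta)\neq0. \tag{12}$$

**Sending and receiving.** Consider a distant client whose projection on the line of the pair is $ce$. Put $\phi_i(c)=e^{-(c-p_i)^2/2}$ and
$$\sigma(c)=\sum_{i=1}^2n_ir_i(c-p_i)\phi_i(c),\qquad \rho(c)=\frac{\phi_2(c)\ell_2(c)}{D_2}-\frac{\phi_1(c)\ell_1(c)}{D_1},$$
where $D_i=D_i(x^*)$. Under (D), $\ell_i(c)=c-p_i$. Under (U), $\ell_i(c)=\lambda(c-m_i)$, with $m_1=p_1+\alpha s$ and $m_2=p_2-\beta s$.

The function $\sigma$ measures how $\xi$ changes the weight that the distant client gives to the pair. The function $\rho$ measures how weight given to the distant client moves $\xi$.

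**Lemma A.2** (One-way influence). *There is a point $c_0$ at which $\rho$ changes sign and $\sigma(c_0)\ne0$.*

*Proof.* Under (D), $\rho(p_2)<0$ and $\rho(c)>0$ for large $c$. So $\rho$ changes sign at some $c_0>p_2$. There the two numbers $\phi_i(c_0)(c_0-p_i)/D_i$ are equal and positive. Since $n_1D_1\alpha=n_2D_2\beta$, the value $\sigma(c_0)$ is a positive multiple of $\beta r_1+\alpha r_2$. It is nonzero by (12).

Under (U), $p_1<m_1<m_2<p_2$. The function $\rho$ is negative on $[m_1,m_2]$ and positive for large $|c|$. So it changes sign at some $c_-<m_1$ and some $c_+>m_2$. Suppose that $\sigma$ vanishes at both. By (11), $\sigma<0$ on $[p_1,p_2]$, so $c_-<p_1$ and $c_+>p_2$. Eliminating $\phi_2/\phi_1$ from $\rho=\sigma=0$ shows that
$$\frac{c-p_1}{c-m_1}\cdot\frac{c-m_2}{c-p_2}$$
has the same value at $c_-$ and $c_+$. But both factors lie in $(0,1)$ at $c_-$, and both exceed 1 at $c_+$. This is a contradiction. $\square$

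We translate the pair along its line so that $c_0=0$. Then $\rho$ takes all sufficiently small values in any neighborhood of 0, and $\sigma(0)\ne0$.

### A.2. Networks of critical pairs

A *layout* is a finite set of sites $v$ in a Euclidean space. Each site has a unit axis $e_v$ in a second space, orthogonal to the first. We write $v\sim w$ if $|v-w|=1$, and use two kinds of layout.

- **Simplex.** The $n$ sites form a regular simplex with unit edges, and the axes are orthonormal. Then $d=2n-1$.

- **Lattice.** The sites lie in $\mathbb Z^3$, and $e_v$ is the basis vector of $\mathbb R^7$ with index $v_1+2v_2+3v_3\bmod7$. Then $d=10$.

In both kinds, the axes of a site and its neighbors are orthonormal.

A *network* is a matrix $A$ and a vector $b$ indexed by sites, with $A_{vw}=0$ unless $v=w$ or $v\sim w$. Powers of vectors are entrywise, vector norms are maximum norms, and matrix norms are the induced norms. Constants may depend on $\lambda$, $\delta$, a bound on the entries of $A$ and $b$, and, for a simplex, on $n$. *For a lattice they do not depend on the number of sites.*

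**Lemma A.3** (Realization). *Fix a critical pair of order $k$ from Lemma A.1, a network $(A,b)$ and $\delta>0$. There is $\chi>0$ with the following property. For large $H$, put*
$$\varepsilon=e^{-H^2/2},\qquad\tau=\chi\varepsilon,\qquad\omega=(\tau/g)^{1/(k-1)} .$$
*Then there are a population with two clients per site and sizes in $[1,M+1]$, a state $x^*$, and a matrix $\tilde A$ with $\|\tilde A-A\|\le\delta$, such that in the coordinates (9) at each site, whenever $\|\xi\|,\|\psi\|\le1/H$,*
$$\xi^+=\xi-g\xi^k+\tau\tilde A\xi+\tau\omega b+O\big(\|\xi\|^{k+1}+\|\psi\|^2+\varepsilon H^3(\|\xi\|^2+\|\psi\|)\big), \tag{13}$$
$$\|\psi^+\|\le\lambda\|\psi\|+O\big(\|\xi\|^2+\|\psi\|^2+\varepsilon H^3(\|\xi\|+\|\psi\|)\big). \tag{14}$$
*Moreover, $DF(x^*)$ is within $O(\varepsilon H^3)$ of the Jacobian of the isolated pairs.*

*Proof.* **Step 1: placement.** For small $\chi$ and each ordered pair $v\sim w$, use Lemma A.2 to choose $c_{vw}$ with
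$$\rho(c_{vw})\sigma(0)=\chi A_{vw},$$
in such a way that $\bar c\triangleq\max|c_{vw}|\to0$ as $\chi\to0$. Put
$$x^*_{v,i}=Hv+p_ie_v+\sum_{w\sim v}c_{wv}e_w .$$
Each site then carries a copy of the critical pair. Both clients of a neighbor $w$ have $e_v$-coordinate $c_{vw}$.

We reserve one bounded parameter $\nu_v$ per site. If $k=2$, we add $\varepsilon\nu_vr_ie_v$ to $x^*_{v,i}$. If $k=3$, we replace the size $M$ at $v$ by $M+\varepsilon\nu_v$.

**Step 2: size of the interaction.** Write $F_i=\sum_jW_{ij}\mu_{ij}$, where $\mu_{ij}=\lambda x_j+\eta a_i$ under (U) and $\mu_{ij}=\lambda x_j+\eta a_j$ under (D). Let $F_i^{\rm pair}$ be the update that client $i$ would have if its pair were alone. Then
$$F_i-F_i^{\rm pair}=\sum_{j\text{ outside the pair}}W_{ij}\,(\mu_{ij}-F_i^{\rm pair}). \tag{15}$$
Suppose that $\|x-x^*\|\le C/H$ and that the optima are within distance 1 of those of the isolated pairs. A client at $v$ gives a client at $w\neq v$ the weight
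$$O\big(e^{-H^2|v-w|^2/2+C|v-w|}\big).$$
The difference $\mu_{ij}-F_i^{\rm pair}$ contributes a factor $O(H|v-w|)$, and so does each derivative. Summing over sites, (15) is $O(\varepsilon H)$ and its first two derivatives are $O(\varepsilon H^3)$. Non-neighbors have $|v-w|^2\ge2$ and contribute only $O(\varepsilon^2H^3)$.

**Step 3: choice of the optima.** We define the optima by the linear equations
$$F_{v,i}(x^*)=x^*_{v,i}+\tau\omega b_vr_ie_v .$$
The coefficient matrix is $\eta I$ under (U). Under (D) it is $\eta W(x^*)$, which is within $O(\varepsilon)$ of a fixed invertible block-diagonal matrix. So the optima differ from those of the isolated pairs by $O(\varepsilon H)$. The equations decouple across coordinates, so along the axes the difference is $O(\varepsilon)$.

Let $E(y)$ be $F(x^*+y)-x^*$ minus the corresponding map for the isolated critical pairs. Then $E(0)$ has $\xi$-part $\tau\omega b$ and $\psi$-part zero. Its first two derivatives are $O(\varepsilon H^3)$. Define $\tau\tilde A$ as the $\xi$-to-$\xi$ block of $DE(0)$. Taylor's formula and (10) give (13), (14) and the claim about $DF(x^*)$. It remains to compute $\tilde A$.

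**Step 4: off-diagonal entries.** Take $\psi=0$ and $v\sim w$. Since $e_v\perp e_w$, the similarity factorizes:
$$e^{-|x_{v,i}-x_{w,j}|^2/2}=\varepsilon\,(1+O(\bar c^2))\;e^{-(p_i+\xi_vr_i-c_{vw})^2/2}\;e^{-(p_j+\xi_wr_j-c_{wv})^2/2}.$$
The prefactor does not depend on $i$, $j$ or $\xi$. We have omitted $\nu$, whose relative effect is $O(\varepsilon)$.

At $x^*$, the $e_v$-component of $\mu_{ij}-F_i^{\rm pair}$ is $\ell_i(c_{vw})+O(\varepsilon)$, and it does not vary with $\xi_w$. The degrees differ from those of the isolated pair by $O(\varepsilon)$. Differentiate (15) in $\xi_w$, take the $e_v$-component, and subtract client 1 from client 2. This gives
$$\tau\tilde A_{vw}=\varepsilon(1+O(\bar c^2))\,\rho(c_{vw})\sigma(c_{wv})+o(\varepsilon)=\tau A_{vw}(1+O(\bar c))+o(\varepsilon).$$
We fix $\chi$ so small that the $O(\bar c)$ terms add at most $\delta/2$ to each row of $\tilde A$. Non-neighbors add $o(1)$ to each row.

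**Step 5: diagonal entries.** Motion with $\psi=0$ involves only the bounded coordinates along the axes. Hence, for $\nu=0$, we have $\tau\tilde A_{vv}=\varepsilon d_v$ with $d_v$ bounded.

If $k=2$, the parameter $\nu_v$ changes the slope of the pair by $-2g\varepsilon\nu_v+O(\varepsilon^2)$. It changes the optima only by $o(\varepsilon)$, because the shift is along an eigenvector with eigenvalue 1.

If $k=3$, it changes the slope by $\varepsilon\nu_v\partial_MG'(s)+O(\varepsilon^2)$. Here the rule is (U), whose Jacobian does not involve the optima.

In both cases $\tau\tilde A_{vv}=\varepsilon(d_v+c'\nu_v)+o(\varepsilon)$ with a constant $c'\ne0$. We take $\nu_v=(\chi A_{vv}-d_v)/c'$. $\square$

Put $u=\xi/\omega$. Note that $g\omega^k=\tau\omega$, and that every positive power of $\omega$ decays faster than every negative power of $H$. So for bounded $u$ and $\|\psi\|\le\omega^{7/4}$, as $H\to\infty$,
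$$u^+=u+\tau\big(-u^k+\tilde Au+b+o(1)\big),\qquad\|\psi^+\|\le(\lambda+o(1))\,\omega^{7/4}. \tag{16}$$

For order 3, this local description accounts for all approximate equilibria.

**Lemma A.4** (No spurious equilibria). *In Lemma A.3, let $k=3$ and let $H$ be large. Every state with $\varrho\triangleq\|F(x)-x\|\le\tau\omega$ satisfies*
$$\|-u^3+Au+b\|\le\frac{3\varrho}{\tau\omega}+2\delta\|u\|,\qquad\|\psi\|\le C(\|\xi\|^2+\varepsilon H^3\|\xi\|+\varrho).$$

*Proof.* **Step 1: clients stay near their optima.** Let $R=\|x-a\|$ and $\bar x_i=\sum_jW_{ij}x_j$. By Jensen's inequality and $D_i\ge n_i$,
$$|\bar x_i-x_i|^2\le4\log\sum_jW_{ij}e^{|x_j-x_i|^2/4}\le4\log\sum_j\frac{n_j}{n_i}e^{-|x_j-x_i|^2/4}\le4\log\big(C(1+R)^3\big).$$
The last bound holds because there are two clients per site, each within $R+C$ of $Hv$. Now $F_i(x)-x_i=\lambda(\bar x_i-x_i)+\eta(a_i-x_i)$. Hence $R\le C\sqrt{\log(2+R)}$, so $R\le C$.

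**Step 2: pairs stay near criticality.** By Step 1, the interaction (15) is at most $\varepsilon e^{CH}$. So each pair is an approximate equilibrium of the isolated critical pair, with an error of the same form. Lemma A.1(b) gives $\|x-x^*\|\le C(\varepsilon e^{CH})^{1/3}=o(H^{-3})$. Thus (13) and (14) apply.

**Step 3: the network equations.** Since $\|\psi^+-\psi\|\le C\varrho$ and $\lambda<1$, (14) gives the stated bound on $\|\psi\|$. With this bound, the remainder in (13) is $o(\|\xi\|^3+\tau\|\xi\|+\varrho)$. Also $\|\xi^+-\xi\|\le2\varrho$. Dividing (13) by $\tau\omega$ gives
$$\|-u^3+\tilde Au+b\|\le3\varrho/(\tau\omega)+o(\|u\|^3+\|u\|).$$
At a site where $|u_v|$ is largest, this shows that $\|u\|$ is bounded. So the last term is $o(\|u\|)$, and the claim follows from $\|\tilde A-A\|\le\delta$. $\square$

## B. Proof of Theorem 3.1

**Step 1: uniqueness.** Apply Lemma A.3 with $k=3$ and small $\delta$ to the simplex with two sites. Take $b=0$ and
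$$A=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
This gives four clients in $\mathbb R^3$, and $x^*$ is an equilibrium. The field $Y(u)=-u^3+Au$ satisfies
$$\langle Y(u),u\rangle\le|u|^2-\tfrac12|u|^4,\qquad\langle Y(u),(-u_2,u_1)\rangle\ge|u|^2-\tfrac14|u|^4 .$$
The first bound for $|u|^2\ge3$ and the second for $|u|^2\le3$ give $|Y(u)|\ge|u|/4$. Lemma A.4 with $\varrho=0$ now forces $u=0$, and then $\psi=0$.

**Step 2: instability.** In the coordinates $(\xi,\psi)$, the first diagonal block of $DF(x^*)$ is $I+\tau\tilde A$. The second is within $o(1)$ of a fixed matrix with eigenvalues $\lambda$ and $\lambda h$. The off-diagonal blocks are $O(\varepsilon H^3)$, so their contribution to the Schur complement is $o(\tau)$.

Two eigenvalues therefore have the form $1+\tau(\mu+o(1))$, where $\mu$ is an eigenvalue of $\tilde A$ and is close to $1\pm\mathrm i$. Their real parts exceed 1, and the same holds for the damped map $F_\vartheta$. All eigenvalues of $DF_\vartheta(x^*)$ are nonzero.

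**Step 3: almost every initial state.** We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). For a local diffeomorphism with an eigenvalue of modulus greater than 1 at a fixed point, it places all orbits that stay close to that point in a submanifold of positive codimension.

A convergent orbit tends to $x^*$, so it eventually enters this null set. The map $F_\vartheta$ is real analytic. Its Jacobian tends to $(1-\vartheta\eta)I$ as all clients move far apart, so it is nonsingular almost everywhere. Preimages of null sets are therefore null. Hence the set of initial states with convergent $x^t$ is null. Since $F_\vartheta$ is a contraction for frozen weights, the same holds for $W^t$. $\square$

## C. Proof of Theorem 3.2 and its corollaries

Write $Q=[-1,1]^m$. After decreasing $\delta$, we may assume that $\operatorname{sign}(\zeta_l)X_l(\zeta)<-2\delta$ whenever $|\zeta_l|\ge1-\delta$.

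**Step 1: a circuit for the field.** Let $\varsigma$ be the inverse of $y\mapsto y+y^2$ on $y>-1/2$, so that $\varsigma(t)=t-t^2+O(t^3)$. As $c\to0$, locally uniformly in $t$,
$$\frac{\varsigma(ct)}c\to t,\qquad-\frac{\varsigma(ct)+\varsigma(-ct)}{2c^2}\to t^2 .$$
Squares and affine maps generate all polynomials. By the Weierstrass theorem, there is therefore an acyclic circuit
$$Y_l(\zeta)=\varsigma\big(I_l(\zeta,Y_1,\dots,Y_{l-1})\big),\qquad l=1,\dots,L,$$
where each $I_l$ is affine and has absolute value at most $1/10$ for $\zeta\in Q$, together with an affine map $B$ satisfying $\|B(\zeta,Y(\zeta))-X(\zeta)\|\le\delta/4$ on $Q$.

**Step 2: a quadratic network.** For a large constant $\Lambda$, consider
$$\dot\zeta=B(\zeta,y)-\tfrac\delta4\zeta^2,\qquad\dot y_l=\Lambda\big(I_l(\zeta,y)-y_l-y_l^2\big). \tag{17}$$
In the variables $u=(\frac\delta4\zeta,\Lambda y)$, this has the form $\dot u=-u^2+Au+b$. Apply Lemma A.3 with $k=2$ on a simplex, with a small enough tolerance and large $H$. By (16), on $\|\zeta\|,\|y\|\le1$ and $\|\psi\|\le\omega^{7/4}$, a round is an Euler step of (17) with error at most $\tau\delta/8$.

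**Step 3: an invariant region.** Put $\tilde y_l=y_l-Y_l(\zeta)$. Choose $\theta_L,\theta_{L-1},\dots,\theta_1\in(0,1/10]$, in that order, such that $|\tilde y_j|\le\theta_j$ for all $j$ implies
$$\|B(\zeta,y)-B(\zeta,Y)\|\le\delta/4,\qquad|I_l(\zeta,y)-I_l(\zeta,Y)|\le\theta_l/4 .$$
These choices do not depend on $\Lambda$. Let $Px=\zeta$ and
$$\mathcal U=\{\zeta\in Q,\ |\tilde y_l|\le\theta_l\text{ for all }l,\ \|\psi\|\le\omega^{7/4}\}.$$

On $\mathcal U$ we have $\|\zeta^+-\zeta-\tau X(\zeta)\|\le\frac78\tau\delta$. For small $\tau$, inwardness puts $\zeta^+$ in the interior of $Q$. Next,
$$y_l+y_l^2-Y_l-Y_l^2=(1+y_l+Y_l)\tilde y_l,\qquad \tfrac12\le1+y_l+Y_l\le\tfrac32 .$$
So for $\tau\Lambda\le1/2$,
$$|\tilde y_l^+|\le(1-\tau\Lambda/2)\theta_l+\tau\Lambda\theta_l/4+C\tau,$$
where $C$ does not depend on $\Lambda$. Choosing first $\Lambda$ and then $H$ large gives $|\tilde y_l^+|<\theta_l$. With (16), this shows that $F(\mathcal U)\subset\operatorname{int}\mathcal U$.

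All inequalities are strict on a compact set, so they survive small perturbations. $\square$

### C.1. Proof of Corollary 3.3

Take the inward field $X(\zeta)=(1-4|\zeta|^2)\zeta+(-\zeta_2,\zeta_1)$. For small $\delta$, a sequence that satisfies (2) and starts in the annulus $0.4<|\zeta|<0.6$ stays in it and winds around the origin forever. So $\zeta_1-\zeta_2$ is above $1/2$ infinitely often and below $-1/2$ infinitely often.

Let $v,w$ be the sites carrying $\zeta_1,\zeta_2$, and put $j=(v,2)$ and $j'=(w,2)$. The sites are affinely independent. We can therefore add a vector of size $O(1/H)$ in the site space to $e_v+e_w$ and obtain a vector $f$ with
$$\langle f,x^*_j\rangle=\langle f,x^*_{j'}\rangle\ge\langle f,x^*_i\rangle+s/2\qquad(i\ne j,j').$$
On $\mathcal U$ the other clients stay lower by at least $s/4$, and
$$\langle f,x_j-x_{j'}\rangle=\tfrac\delta4r_2\,\omega\,(\zeta_1-\zeta_2)+O(\omega^{7/4}).$$
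Fix a large $H$. Then each of $j$ and $j'$ maximizes $\langle f,x_i\rangle$ infinitely often, by a fixed positive margin.

Add a client $0$ with optimum $Rf/\eta$ and size $n_0$. Let $C_0$ exceed $\sup_{\mathcal U}\|x\|$, and suppose that $|x_0-Rf|\le C_0$. Up to a common term, the log-weight that client $0$ gives to $i\ne0$ is $R\langle f,x_i\rangle+O(1)$. For large $R$, at the times above, the maximizer receives more than $0.999$ of the weight given to other clients.

Now let $n_0\to0$. The self-weight of client $0$ and its influence on the others tend to zero uniformly. So the bound $|x_0-Rf|\le C_0$ is preserved, and Theorem 3.2 still applies to the others. $\square$

### C.2. Proof of Corollary 3.4

Take a population from Theorem 3.2. After a small perturbation and a common rescaling, its sizes $n_i$ are integers. Rescaling space lets us use the similarity $\varphi(|\cdot|^2/K)$ for any integer $K$.

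For $\mathbf g\in(\mathbb Z/n\mathbb Z)^K$, let
$$\iota_{\mathbf g}=\big(\cos(2\pi g_l/n),\,\sin(2\pi g_l/n)\big)_{l\le K}\in\mathbb R^{2K}.$$
For each $i$ and $\mathbf g$, create $n_i$ clients of equal size, with optimum $(a_i,R\iota_{\mathbf g})$ and initial model $(x_i,R\iota_{\mathbf g})$. The update commutes with the symmetries of each $n$-gon and with permutations of the $K$ planes. So the state keeps the form $(x_i,R_i\iota_{\mathbf g})$. Squared distances equal
$$|x_i-x_j|^2+K(R_i-R_j)^2+R_iR_j|\iota_{\mathbf g}-\iota_{\mathbf g'}|^2 .$$

Interacting clients thus satisfy $\langle\iota_{\mathbf g},\iota_{\mathbf g'}\rangle/K\ge1-1/(2R_iR_j)$. If all $R_j$ lie in $[R-2/(\eta R),R]$ and $R$ is large, then under either rule
$$R\ge R_i^+\ge\Big(R-\frac{2\lambda}{\eta R}\Big)(1-R^{-2})\ge R-\frac2{\eta R}.$$
Hence $R_i=R-O(1/R)$ in every round.

Put $t=|x_i-x_j|^2$, and let $R\to\infty$ and $n/R\to\infty$. The sum of the similarities over $\mathbf g'$ is a Riemann sum. After a common normalization, it tends uniformly for bounded $t$ to
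$$\frac{\int_{\mathbb R^K}\varphi((t+|y|^2)/K)\,dy}{\int_{\mathbb R^K}\varphi(|y|^2/K)\,dy}=\mathbb E\Big(1-\frac t{KU}\Big)_+^{K/2-1},$$
where $U$ has density proportional to $\varphi(u)u^{K/2-1}$ on $[0,1]$. As $K\to\infty$, $U\to1$ in probability. So the right side tends to $e^{-t/2}$, uniformly for bounded $t$.

Choosing $K$, $R$ and $n$ large in turn, the coordinates $x_i$ follow an arbitrarily small perturbation of $F$ on $\mathcal U$. Theorem 3.2 applies. $\square$

## D. Proof of Theorem 3.5

**Step 1: membership.** The map $F$ sends the bounding box of the optima into itself. It can be evaluated to any requested precision in polynomial time, and it has a Lipschitz constant of polynomial bit length there. Finding an approximate fixed point of such a map is in PPAD (Etessami & Yannakakis, 2010).

**Step 2: the source problem.** An instance of Pure-Circuit is a set of variables, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

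- **NOR** has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.

- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

**Step 3: a cubic network.** Give each variable a node, and decode $u\ge1/4$ as 1, $u\le-1/4$ as 0, and any other value as $\bot$. A *copy node* with input $y$ has the equation $u^3=y$. Each gate reads its inputs through wires of at least three copy nodes, and fan-out uses binary trees of copy nodes. The gate outputs have the equations
$$u^3=-y_1-y_2-1\ \ \text{(NOR)},\qquad u_\pm^3=y\pm\tfrac12\ \ \text{(PURIFY)}.$$

Suppose that every equation holds within $0.01$. Then $\|u\|^3\le2\|u\|+1.01$, so $\|u\|<2$. Iterating $t\mapsto(t\pm0.01)^{1/3}$ shows that the end of every wire lies in $[-1.1,1.1]$. It is at least $0.9$ if the source decodes to 1, and at most $-0.9$ if the source decodes to 0.

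A NOR output thus has $u^3\ge0.79$ if both inputs are 0, and $u^3\le-0.79$ if one input is 1. For PURIFY, at least one output has $|u|^3\ge0.49$. If the input is 0 or 1, both outputs have the sign of $y$ and satisfy $|u|^3\ge0.39$. So the decoded values solve the instance.

**Step 4: embedding in the lattice.** The network has degree at most three. Place the gates and branching nodes far apart in $\mathbb Z^3$. Keep the two outputs of each PURIFY gate adjacent to the common node that they read. Route the wires as vertex-disjoint lattice paths, giving each wire its own horizontal plane.

This lengthens the wires polynomially, which does not affect Step 3. Adjacent sites that are not joined by a wire receive the coefficient 0. We obtain a lattice network $(A,b)$ with entries in $\{0,\pm\frac12,\pm1\}$.

**Step 5: the population.** Apply Lemma A.3 with $k=3$, $\delta=10^{-4}$ and a large integer $H$. The numbers $H$, $\tau$ and $\omega$ depend only on $\lambda$. Choose a rational $\epsilon\in(0,\delta\tau\omega]$.

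The sizes may be taken rational, because $\nu_v$ is needed only to a fixed precision. We then round the optima to within $\delta\tau\omega$, which changes $F$ by at most that amount everywhere. To these fixed precisions, the size of a client and the vector $a_{v,i}-Hv$ depend only on the layout and coefficients within a bounded distance of $v$. There are finitely many such local patterns. So the input can be written in polynomial time from a fixed finite table.

An $\epsilon$-equilibrium of the rounded population has $\varrho\le2\delta\tau\omega$. Lemma A.4 gives
$$\|-u^3+Au+b\|\le6\delta+2\delta\|u\| .$$
This forces $\|u\|<2$, so every equation holds within $10\delta=0.001$. Computing $u$ to a fixed precision keeps the errors below $0.01$, and Step 3 returns a solution of the Pure-Circuit instance. $\square$

## E. Proof of Theorem 4.1

**Step 1: descent.** Each $W\in\mathcal W(q)$ is self-adjoint for $\langle\cdot,\cdot\rangle_q$, with $0\preceq I-W\preceq2I$. The first term in (3) equals $\frac12\langle x,(I-W)x\rangle_q$. Put $\mathcal L(x)=\sum_iq_iL_i(x_i)$ and
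$$\mathcal E(x)=\gamma\mathcal L(x)+\min_{W\in\mathcal W(q)}\Big\{\tfrac12\langle x,(I-W)x\rangle_q+\Omega(W)\Big\}.$$

Let $W=W^\Omega(x)$ and $p=x^+-x$. The state $x^+$ minimizes the $(1+\gamma\mu)$-strongly convex function
$$y\mapsto\gamma\mathcal L(y)+\langle(I-W)x,y-x\rangle_q+\tfrac12\|y-x\|_q^2 .$$
Comparing its values at $x^+$ and $x$ gives
$$\gamma\mathcal L(x^+)+\langle(I-W)x,p\rangle_q\le\gamma\mathcal L(x)-(1+\gamma\mu/2)\|p\|_q^2 .$$
Now use the same $W$ as a competitor in $\mathcal E(x^+)$. Since $\frac12\langle p,(I-W)p\rangle_q\le\|p\|_q^2$,
$$\mathcal E(x^+)\le\mathcal E(x)-\tfrac{\gamma\mu}2\|p\|_q^2. \tag{18}$$

**Step 2: the round bound.** At the local optima, the competitor $W=I$ shows that $\mathcal E(x^0)-\inf\mathcal E\le\Omega(I)-\min\Omega$. Summing (18) proves (5).

For the entropic choice, $\min\Omega=0$ and $\Omega(I)\le\frac12\log N$. Each round that is not an $\epsilon$-equilibrium adds more than $q_{\min}\epsilon^2$ to the sum in (5). This gives the stated number of rounds.

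**Step 3: convergence.** For the quadratic losses, the iterates stay in the convex hull of the initial models and the optima. The minimizer in (3) is unique, so it is continuous in $x$, and $\mathcal E$ is $C^1$. The gradient in the $q$-inner product is
$$\nabla\mathcal E(x)=\gamma(x-a)+(I-W^\Omega(x))x=(x-x^+)/\lambda .$$

For both regularizers, $\mathcal E$ is definable in the o-minimal structure $\mathbb R_{\exp}$. Let $\bar x$ be an accumulation point, and put $\mathcal E_t=\mathcal E(x^t)-\mathcal E(\bar x)$, which decreases to 0. If some $\mathcal E_t=0$, then (18) shows that the iteration has stopped.

Otherwise, Kurdyka's inequality (1998) gives a continuous concave increasing function $\Xi$, with $\Xi(0)=0$, such that $\Xi'(\mathcal E_t)\|\nabla\mathcal E(x^t)\|_q\ge1$ whenever $t$ is large and $x^t$ is near $\bar x$. With (18), this gives
$$\|x^{t+1}-x^t\|_q\le\frac2{\gamma\lambda}\big(\Xi(\mathcal E_t)-\Xi(\mathcal E_{t+1})\big).$$
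The right side telescopes. Starting from a late iterate close to $\bar x$, the trajectory therefore stays near $\bar x$ and has finite length. Hence $x^t$ converges, and so does $W^\Omega(x^t)$. $\square$
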